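# NUCLEAR NORM RECOVERY BEYOND THE GAUSSIAN RANK LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dvijotham and Fazel showed that nuclear norm minimization recovers every $m\times n$ matrix ($m\le n$) of rank below $\Delta/6$ when the nullspace of the measurement operator has the $\Delta$-spherical section property. We find the exact bound, which rises to $m/2$ as $\Delta\to m$, and determine how many measurements the new range costs. For square matrices, Gaussian operators cannot pass rank $0.2763\ldots n$. We construct operators that recover all ranks up to $\beta n$, for any $\beta<1/2$, from $n^2-\Theta(n)$ measurements. This count is optimal among all linear operators for every $\beta$ above the Gaussian limit, and the same transition occurs at every aspect ratio. We also show that the best spherical section constant of a $d$-dimensional space of $n\times n$ matrices is $n-\Theta(n/\log(n/d))$ when $C\log n\le d\le n/C$.

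***Index Terms***— Rank minimization, spherical sections, Hurwitz–Radon matrices, free probability

## 1. INTRODUCTION

Let $\mathcal A:\mathbf R^{m\times n}\to\mathbf R^p$ be linear, with $m\le n$. A low-rank matrix $X_0$ can be sought from its measurements by solving

$$\text{minimize }\ \operatorname{rank}(X)\quad\text{subject to }\ \mathcal A(X)=\mathcal A(X_0),\tag{1}$$

or the convex relaxation

$$\text{minimize }\ \|X\|_*\quad\text{subject to }\ \mathcal A(X)=\mathcal A(X_0).\tag{2}$$

We say that $\mathcal A$ *recovers rank $r$* if every $X_0$ of rank at most $r$ is the unique solution of (2). If $\mathcal A$ is not injective, no method can identify all matrices of rank at most $\lceil m/2\rceil$.

Following the isometry-based guarantees of [2], Dvijotham and Fazel [1] analyzed (2) through the spherical section parameter $\Delta$ defined below. Their condition allows rank $\Delta/6$, and in its finer form never more than $0.191m$. Oymak, Mohan, Fazel and Hassibi [3] raised it to $\Delta/4$.

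For Gaussian operators, the bounds of [1, 4] were improved in [5, 6]. The strong bound of Oymak and Hassibi [5] ends at the rank fraction $\beta_\gamma$, $\gamma=m/n$, at which the leading singular values of a Gaussian matrix carry half of its nuclear norm. No analysis of Gaussian operators can go further, because for every $p<mn$ their nullspace contains a Gaussian matrix.

This paper determines what happens past that limit. Section 2 gives the sharp form of the deterministic theorem of [1], by an elementary argument. Section 3 contains the main work. For $m=\lceil\gamma n\rceil$, it shows that the least number of measurements with which *any* operator recovers rank $\lfloor\beta m\rfloor$ is

$$p=\begin{cases}mn-\Theta(n^2),&0<\beta<\beta_\gamma,\\ mn-\Theta(n),&\beta_\gamma<\beta<1/2.\end{cases}$$

The first line is known from Gaussian operators. To our knowledge, both bounds in the second line are new. Thus (2) can approach the identifiability limit $m/2$, but the possible saving drops from quadratic to linear exactly at $\beta_\gamma$. We also treat very wide matrices, where the same building blocks recover rank one from an asymptotically minimal number of measurements.

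The construction combines Hurwitz–Radon matrices [7] with random projections, a pairing used earlier for quantum XOR games [8, 9]. The converse uses the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel [10], together with a new extremal property of the Marchenko–Pastur law (Lemma 3.3).

**Definition** A subspace of $\mathbf R^{m\times n}$ has the *$\Delta$-spherical section property* if each of its elements satisfies $\|Z\|_*^2\ge\Delta\|Z\|_F^2$.

## 2. EXACT RECOVERY UNDER A SHARP SPHERICAL SECTION CONDITION

For $Z\neq0$ with singular values $\sigma_1\ge\dots\ge\sigma_m$, put
$$S_Z(j/m)=(\sigma_1+\dots+\sigma_j)/\|Z\|_*,$$
and interpolate linearly on $[0,1]$. We use the nullspace criterion [5, Lemma 6], [3]:

$$\mathcal A\text{ recovers rank }r\iff S_Z(r/m)<\tfrac12\ \text{ for all nonzero }Z\in\operatorname{Null}(\mathcal A).\tag{3}$$

**Theorem 2.1** *Let $1\le\Delta\le m$ and $1\le r\le m$.*

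*(a) If $\operatorname{Null}(\mathcal A)$ has the $\Delta$-spherical section property, then $\mathcal A$ recovers rank $r$ whenever*

$$r<\frac m2\Big(1-\sqrt{1-\Delta/m}\Big)=\frac{\Delta}{2+2\sqrt{1-\Delta/m}}.\tag{4}$$

*(b) If (4) fails, some operator with this property does not recover rank $r$.*

**Proof** Condition (4) says that $r<m/2$ and $\Delta>4r(1-r/m)$.

(a) Take a null matrix with $\|Z\|_*=1$, and let $\theta=S_Z(r/m)$. Cauchy–Schwarz on the two groups of singular values gives

$$\frac1\Delta\ge\|Z\|_F^2\ge\frac{\theta^2}{r}+\frac{(1-\theta)^2}{m-r}=\frac1m+\frac{m(\theta-r/m)^2}{r(m-r)}.\tag{5}$$

If $\theta\ge1/2$, the right side is at least $m/(4r(m-r))>1/\Delta$. Hence $\theta<1/2$, and (3) applies.

(b) If $r\ge m/2$, let the nullspace be spanned by $[I\ \,0]$. Otherwise let it be spanned by a matrix with $r$ singular values $1/(2r)$ and $m-r$ singular values $1/(2(m-r))$. Its spherical section constant is $4r(1-r/m)\ge\Delta$. In both cases the criterion in (3) fails. ∎

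Recovery is robust throughout this range.

**Theorem 2.2** *Under the hypotheses of Theorem 2.1(a), let $X_0$ be arbitrary, with best rank-$r$ approximation $X_0^r$. Every solution $X^*$ of (2) satisfies*

$$\|X^*-X_0\|_*\le\frac{2\|X_0-X_0^r\|_*}{1-2\theta_r},\qquad \theta_r=\frac rm+\frac1m\sqrt{\frac{r(m-r)(m-\Delta)}{\Delta}}<\frac12 .$$

**Proof** Let $Z=X^*-X_0\ne0$. The number $\theta_r$ is the larger value of $\theta$ at which the two ends of (5) agree, so $S_Z(r/m)\le\theta_r<1/2$. As in [3], Mirsky's inequality gives
$$\|X_0\|_*\ge\|X_0+Z\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(Z)|\ge\|X_0\|_*-2\|X_0-X_0^r\|_*+(1-2\theta_r)\|Z\|_*.\qquad∎$$

## 3. PROBABILISTIC ANALYSIS OF GENERAL NULLSPACES

For $0<\gamma\le1$, the Marchenko–Pastur law of singular values has density
$$\frac{\sqrt{(x_+^2-x^2)(x^2-x_-^2)}}{\pi\gamma x}\quad\text{on }[x_-,x_+],\qquad x_\pm=1\pm\sqrt\gamma,$$
and second moment 1. Let $Q_\gamma$ be its decreasing quantile function, and define

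$$S_\gamma(t)=\frac{\int_0^tQ_\gamma}{\int_0^1Q_\gamma},\qquad S_\gamma(\beta_\gamma)=\frac12,\qquad \alpha_\gamma=\Big(\int_0^1Q_\gamma\Big)^2.$$

For square matrices, $\alpha_1=64/(9\pi^2)$ and $\beta_1=(2\phi-\sin2\phi)/\pi\approx0.2763$, where $\phi=\arcsin2^{-1/3}$.

We use Gordon's inequality [11] in the following form. Let $G$ be an $M\times d$ standard Gaussian matrix and $g\in\mathbf R^M$ a standard Gaussian vector. Let $\|\cdot\|$ be a norm bounded by $b$ times the Euclidean norm $|\cdot|$. For either choice of sign, with probability at least $1-e^{-d/2}$,

$$\pm\big(\|Gx\|-E\|g\|\big)\le2b\sqrt d\quad\text{for all unit }x.\tag{6}$$

The first lemma produces nullspaces with $\Delta$ close to $m$.

**Lemma 3.1** *Let $K\ge12$ and $1\le d\le4^{-K}m$ be integers. With probability at least $1-2e^{-d/2}$, the random subspace constructed below has dimension $d$ and the $(1-11/K)m$-spherical section property.*

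**Proof** Define linear maps $\Gamma_K$ on $\mathbf R^K$ by
$$\Gamma_1(t)=[t],\qquad \Gamma_{K+1}(y,t)=\begin{bmatrix}\Gamma_K(y)&tI\\-tI&\Gamma_K(y)^T\end{bmatrix}.$$
By induction, $\Gamma_K(y)$ is $|y|$ times an orthogonal matrix of size $s=2^{K-1}$.

Let $B=\lfloor m/s\rfloor\ge Kd$. For $y=(y_1,\dots,y_B)\in(\mathbf R^K)^B$, let $Z(y)$ be the block diagonal matrix with blocks $\Gamma_K(y_b)$, padded with zeros to size $m\times n$. Then $\|Z(y)\|_*=s\sum_b|y_b|$ and $\|Z(y)\|_F^2=s|y|^2$. Our subspace is $\{Z(Gx):x\in\mathbf R^d\}$, where $G$ is a $BK\times d$ Gaussian matrix.

A Gaussian vector in $\mathbf R^K$ has expected length at least $\sqrt{K-1}$. By (6), with the stated probability, every $y=Gx$ with $|x|=1$ satisfies
$$\sum_b|y_b|\ge B\sqrt K\,(1-3/K),\qquad |y|\le\sqrt{BK}\,(1+2/K).$$
Since $sB\ge m(1-1/K)$, we get $\|Z\|_*^2/\|Z\|_F^2\ge sB(1-5/K)^2\ge m(1-11/K)$. ∎

The probability bound is positive for $d\ge2$. For $d=1$, the span of $[I\ \,0]$ has the same property.

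We turn to limits that hold for every nullspace. The first step is a scaling argument in the spirit of Forster [12], constrained so that it changes only a few directions.

**Lemma 3.2** *Let $\mathcal N\subset\mathbf R^{m\times n}$ have dimension $d\ge1$, and suppose its nonzero elements have rank greater than $2k$, where $k\ge1$. There are invertible contractions $L,R$ with $\operatorname{rank}(I-L),\operatorname{rank}(I-R)\le k$ such that a Frobenius-orthonormal basis $(B_i)$ of $L\mathcal NR$ satisfies*
$$\sum_iB_iB_i^T\preceq\frac dkI,\qquad\sum_iB_i^TB_i\preceq\frac dkI.$$

**Proof** For $0\prec a\preceq I_m$ and $0\prec b\preceq I_n$, let $q_{a,b}$ be the quadratic form $\operatorname{Tr}(aZbZ^T)$ on $\mathcal N$, written in a fixed basis. We minimize
$$\Psi(a,b)=\frac kd\log\det q_{a,b}-\log\det a-\log\det b.$$
List the eigenvalues of $a$ and $b$ in increasing order. Then $q_{a,b}(Z)\ge a_{k+1}b_{k+1}\sigma_{2k+1}(Z)^2$, and $\sigma_{2k+1}$ has a positive minimum on the unit sphere of $\mathcal N$. Hence $\Psi\ge\text{const}-\log a_1-\log b_1$, and the minimum is attained.

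At a minimizer put $L=a^{1/2}$, $R=b^{1/2}$ and $\rho=(k/d)\sum B_iB_i^T$, so that $\operatorname{Tr}\rho=k$. The derivative of $\Psi$ along $a_t=L(I+tH)L$ at $t=0$ is $\operatorname{Tr}H(\rho-I)$.

Every $H\preceq0$ is a feasible direction, so $\rho\preceq I$. The projection $H$ onto the range of $I-a$ is also feasible, so $\operatorname{Tr}H\le\operatorname{Tr}H\rho\le k$. The same argument applies to $b$. ∎

Next we recall the free model of a Gaussian matrix $X=\sum g_iA_i$, with $A_i\in\mathbf R^{m\times n}$. Write $\hat A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. Let $X_{\rm free}=\sum\hat A_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free standard semicircular elements with trace $\tau$.

The spectral measure $\hat\mu$ of $X_{\rm free}$ under $\operatorname{Tr}\otimes\tau$ equals $(n-m)\delta_0+m\mu+m\mu^-$. Here $\mu$ is a probability measure on $[0,\infty)$, which we call the *free singular value law*, and $\mu^-$ is its reflection.

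Put $\sigma^2=\|\sum\hat A_i^2\|$, and let $v^2$ be the operator norm of the Gram matrix $(\operatorname{Tr}\hat A_i\hat A_j)$. We need three published facts.

- The norm satisfies $\|X_{\rm free}\|\le2\sigma$; see [10].
- For $\operatorname{Im}z>0$, the matrix $G=(\mathrm{id}\otimes\tau)(z-X_{\rm free})^{-1}$ has negative definite imaginary part and satisfies [13]
$$G^{-1}=zI-\sum_i\hat A_iG\hat A_i.\tag{7}$$
- With $\operatorname{tr}$ the normalized trace and $C_j$ depending only on $j$ [10, Theorem 2.7],
$$\Big|(E\operatorname{tr}\hat X^{2j})^{1/2j}-\big((\operatorname{tr}\otimes\tau)X_{\rm free}^{2j}\big)^{1/2j}\Big|\le C_j\sqrt{v\sigma}.\tag{8}$$

The next lemma says that no choice of coefficients makes $\mu$ flatter than the Marchenko–Pastur law. The factorization of $G$ in its proof is the balanced polar decomposition of Ajanki, Erdős and Krüger [14].

**Lemma 3.3** *Let $\gamma=m/n$, let the $A_i$ be arbitrary and not all zero, and let $Q$ be the decreasing quantile function of $\mu$. Then $Q/Q_\gamma$ is nonincreasing on $(0,1)$. Consequently,*
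$$\int_0^tQ\ge S_\gamma(t)\int_0^1Q\qquad(0\le t\le1).$$

**Proof** For $x>0$ put $N(x)=\gamma\mu((x,\infty))$, and let $N_\gamma$ be the same function for the Marchenko–Pastur law.

*Step 1: scalar equations.* Let $z=x+iy$ with $x,y>0$. The symmetry $\mathsf s_i\mapsto-\mathsf s_i$ shows that $G$ is block diagonal. By (7), $\operatorname{Im}G^{-1}\succ0$. Diagonalizing the Hermitian real and imaginary parts simultaneously by congruence gives
$$G^{-1}=T^*\operatorname{diag}(e^{i\phi_a})\,T,\qquad 0<\phi_a<\pi,$$
with $T$ block diagonal. Set
$$w_a=(T^{-*}T^{-1})_{aa}>0,\qquad F_{ab}=\sum_i|(T^{-*}\hat A_iT^{-1})_{ab}|^2.$$
The matrix $F$ is symmetric and entrywise nonnegative, and it vanishes when $a,b$ lie in the same block. With $c_a=\cos\phi_a$ and $s_a=\sin\phi_a$, the diagonal entries of the transformed equation (7) read

$$c+Fc=xw,\qquad s-Fs=yw.\tag{9}$$

Write $\langle f\rangle=n^{-1}\sum_af_a=\langle f\rangle_1+\langle f\rangle_2$, splitting the sum into the first $m$ and the last $n$ indices. Then $g:=n^{-1}\operatorname{Tr}G=\langle w(c-is)\rangle$. From (9) and the symmetry of $F$,

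$$\langle2sc\rangle=-x\operatorname{Im}g+y\operatorname{Re}g,\qquad |\langle s^2\rangle_1-\langle s^2\rangle_2|\le y|g|.\tag{10}$$

We also have
$$\int\log(z-t)\,d\hat\mu(t)=\operatorname{Tr}\log G^{-1}+\tfrac12(z\operatorname{Tr}G-m-n).$$
Indeed, the derivatives agree by (7), and the difference vanishes as $z\to i\infty$. Moreover, $\operatorname{Im}\operatorname{Tr}\log G^{-1}=\sum\phi_a$. Both sides of this last identity are continuous on the convex set of matrices with positive definite imaginary part, they agree modulo $2\pi$, and they agree at $iI$. Therefore

$$\frac1n\int\arg(z-t)\,d\hat\mu(t)=\langle\phi-sc\rangle+y\operatorname{Re}g.\tag{11}$$

Since $y|g|\le2$, (10) gives $-\operatorname{Im}g\le4/x$. Thus $N$ is locally Lipschitz on $(0,\infty)$, and $yg\to0$ as $y\downarrow0$. At each point $x$ where $N$ is differentiable, (10) and (11) yield

$$\langle2sc\rangle\to-\pi xN'(x),\qquad\langle\phi-sc\rangle\to\pi N(x),\qquad\langle s^2\rangle_1-\langle s^2\rangle_2\to0.\tag{12}$$

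*Step 2: the comparison point.* Fix such an $x$ with $0<N(x)<\gamma$, and define $\xi\in(x_-,x_+)$ by $N_\gamma(\xi)=N(x)$. Consider the triangle with sides $\sqrt\gamma,1,\xi$. Let $\psi_1$ and $\psi_2$ be the angles that the side $\xi$ makes with the sides $\sqrt\gamma$ and $1$.

By Heron's formula, $-\pi N_\gamma'(\xi)$ is the length of the common chord of two discs of radii $\sqrt\gamma$ and $1$ whose centers are $\xi$ apart. Hence $\pi N_\gamma(\xi)$ is the area of their intersection. This gives

$$\begin{gathered}-\pi\xi N_\gamma'(\xi)=\gamma\sin2\psi_1+\sin2\psi_2,\qquad\gamma\sin^2\psi_1=\sin^2\psi_2,\\ \pi N_\gamma(\xi)=\gamma(\psi_1-\tfrac12\sin2\psi_1)+(\psi_2-\tfrac12\sin2\psi_2).\end{gathered}\tag{13}$$

Put $v_j=\cot\psi_j$ and $\lambda=v_1v_2-1$. Since $\psi_1+\psi_2<\pi$, we have $v_1+v_2>0$. With $\operatorname{arccot}$ valued in $(0,\pi)$, define
$$h(u)=(1+u^2)\operatorname{arccot}u-u,$$
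$$e_1(u)=(v_2-\lambda\psi_1)(1+u^2)+\lambda h(u)-2u+v_1-v_2,$$
and define $e_2$ by exchanging the indices. Direct calculation gives
$$e_j(v_j)=e_j'(v_j)=0,\qquad h''>0,\qquad e_j'''(u)=-\frac{4\lambda}{(1+u^2)^2}.$$

Let $u_a=\cot\phi_a$ and $\mathcal E=\langle s^2e_1(u)\rangle_1+\langle s^2e_2(u)\rangle_2$. Note that
$$s^2e_1(u)=v_2-\lambda\psi_1+\lambda(\phi-sc)-2sc+(v_1-v_2)s^2,$$
and similarly for $e_2$. The expression $\mathcal E$ vanishes if the angles in block $j$ are all replaced by $\psi_j$. Comparing (12) with (13) therefore gives

$$\lim_{y\downarrow0}\mathcal E=\pi\big(xN'(x)-\xi N_\gamma'(\xi)\big).\tag{14}$$

*Step 3: the limit is nonnegative.* Suppose first that $\lambda\ge0$. Then $v_1,v_2>0$, and
$$v_2-\lambda\psi_1=v_2(1-\psi_1\cot\psi_1)+\psi_1>0.$$
So $e_1$ is convex, and hence nonnegative. The same holds for $e_2$, and $\mathcal E\ge0$.

Now suppose that $\lambda<0$, and put $\omega=\pi-\psi_1-\psi_2$. Using $h(u)+h(-u)=\pi(1+u^2)$ and $\lambda=-(v_1+v_2)\cot\omega$, we find

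$$e_1(-u)+e_2(u)=(v_1+v_2)(1-\omega\cot\omega)(1+u^2)>0.\tag{15}$$

In particular, $e_1(-v_2)>0$. Since $e_1'''>0$, the divided difference $e_1(u)/(u-v_1)^2$ is increasing. As $-v_2<v_1$, it follows that $e_1\ge0$ on $[-v_2,\infty)$ and that $e_1''(v_1)>0$. Thus $e_1$ is convex and increasing on $[v_1,\infty)$. The symmetric statements hold for $e_2$.

The functions $f_j=e_j\mathbf 1_{[v_j,\infty)}$ are therefore nonnegative, convex and nondecreasing. Together with (15), the preceding facts give

$$e_1(u)\ge f_1(u)-f_2(-u),\qquad e_2(u)\ge f_2(u)-f_1(-u).\tag{16}$$

Let $P_{ab}=F_{ab}s_b/s_a$. By (9), $-u\le Pu$, and row $a$ of $P$ sums to $1-yw_a/s_a$. For $f\in\{f_1,f_2\}$, Jensen's inequality gives
$$f(-u_a)\le\sum_bP_{ab}f(u_b)+\frac{yw_a}{s_a}f(0).$$
Multiply by $s_a^2$ and sum over one block. We have $\sum_as_a^2P_{ab}\le s_b^2$ and $y\langle ws\rangle\to0$. Hence
$$\langle s^2f(-u)\rangle_1\le\langle s^2f(u)\rangle_2+o(1),$$
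and likewise with the blocks exchanged. By (16), $\lim\mathcal E\ge0$.

*Step 4: integration.* On the interval where $0<N<\gamma$, the function $\xi(x)$ is locally Lipschitz, and $N'=N_\gamma'(\xi)\xi'$ with $N_\gamma'<0$. By (14) and Step 3, $x\xi'\le\xi$ almost everywhere. So $x/\xi(x)$ is nondecreasing.

If $Q(t)>0$, continuity of $N$ gives $\xi(Q(t))=Q_\gamma(t)$. Thus $Q/Q_\gamma$ is nonincreasing. The integral inequality follows by comparing this ratio on $[0,t]$ and on $[t,1]$ with its value at $t$. ∎

We now transfer this inequality to subspaces of matrices.

**Lemma 3.4** *Fix $0<\gamma\le1$ and $\delta>0$, and let $m=\lceil\gamma n\rceil$. There is $C=C(\gamma,\delta)$ such that every subspace of $\mathbf R^{m\times n}$ of dimension at least $Cn$ contains a matrix $Z\ne0$ with $S_Z\ge S_\gamma-\delta$ on $[0,1]$.*

**Proof** Otherwise there is a sequence of counterexamples $\mathcal N$ with dimensions $d$ such that $d/n\to\infty$. In particular, $n\to\infty$.

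Let $k=\lceil\delta'm\rceil$, with $\delta'>0$ fixed so small that $2kS_\gamma'(0)/m\le\delta/2$ for large $n$. A nonzero element of rank at most $2k$ would satisfy the conclusion, so Lemma 3.2 applies. Take $A_i=\sqrt{m/d}\,B_i$. Then
$$\sigma^2\le m/k\le1/\delta',\qquad v^2=2m/d\to0.$$

The free singular value laws have second moment 1 and uniformly bounded support. Along a subsequence they converge to a law $\mu_\infty$ of positive mean. Its quantile function satisfies the integral inequality of Lemma 3.3, since $S_\gamma$ is continuous in $\gamma$.

By (8) and the method of moments, the expected empirical singular value law of $X=\sum g_iA_i$ also converges to $\mu_\infty$, with bounded second moments. For a 1-Lipschitz function $f$, the quantity $m^{-1}\sum_jf(\sigma_j(X))$ is $d^{-1/2}$-Lipschitz in $(g_i)$. Its variance is therefore at most $1/d$.

We can thus choose realizations of $X$ whose empirical laws, and their means, converge to those of $\mu_\infty$. Their quantile functions converge in $L^1$, so eventually $S_X\ge S_\gamma-\delta/2$.

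Write $X=LZR$ with $Z\in\mathcal N$. Since $L,R$ are contractions and $\operatorname{rank}(Z-X)\le2k$,
$$\sigma_{j+2k}(Z)\le\sigma_j(X)\le\sigma_j(Z).$$
Comparing leading sums and trailing sums gives $S_Z(t)\ge S_X(t-2k/m)$ for $t\ge2k/m$. By the choice of $k$, $S_Z\ge S_\gamma-\delta$ everywhere, a contradiction. ∎

The last lemma shows that the exponential factor in Lemma 3.1 is necessary for square matrices. Ostrev and Vidick [9] proved dimension bounds for approximately anticommuting observables that are exponential in a fractional power of the inverse error. Here we need the first power, together with a factor $d$. The idea of encoding a random subset comes from Nayak's bound for random access codes [15].

**Lemma 3.5** *There is an absolute constant $c>0$ with the following property. If a $d$-dimensional subspace of $\mathbf R^{n\times n}$ has the $(1-\varepsilon)n$-spherical section property and $\eta:=\varepsilon+1/d\le c$, then $d\le25\,n\,e^{-c/\eta}$.*

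**Proof** Pass to the symmetric matrices $\hat Z$, of size $\nu=2n$. Give $\mathbf R^{\nu\times\nu}$ the Hilbert norm $\|Y\|_2=\|Y\|_F/\sqrt\nu$, and put $[\![Y]\!]=(E\|Y\|_2^2)^{1/2}$. Below, $C$ denotes absolute constants.

Let $X=\sum g_iA_i$, where $(A_i)$ is an orthogonal basis of the symmetrized subspace with $\|A_i\|_2^2=1/d$. Let $U=\operatorname{sign}X$, with $\operatorname{sign}0=1$, so that $U$ is symmetric and orthogonal. The hypothesis gives
$$[\![X-U]\!]^2=2-2E\operatorname{tr}|X|\le2-2\sqrt{(1-\varepsilon)(1-1/d)}\le2\eta.$$

*Approximate anticommutation.* Let $(X',U')$ be an independent copy of $(X,U)$. The matrix $(X+X')/\sqrt2$ has the law of $X$. Hence $V=(U+U')/\sqrt2$ is within $C\sqrt\eta$, in the norm $[\![\cdot]\!]$, of a symmetric orthogonal matrix. Since $\|V\|\le\sqrt2$,
$$[\![UU'+U'U]\!]=2[\![V^2-I]\!]\le C\sqrt\eta.$$

The map $\Phi(Y)=-E[UYU]$ is a self-adjoint contraction, and the last bound says that $E\langle U',(I-\Phi)U'\rangle\le C\eta$. Also $I-\Phi^j\preceq j(I-\Phi)$. Consequently, if $W$ is a product of $j$ independent copies of $U$, all independent of $U'$, then

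$$[\![U'W-(-1)^jWU']\!]^2=2E\langle U',(I-\Phi^j)U'\rangle\le Cj\eta.\tag{17}$$

Take independent copies $(X_j,U_j)$ for $0\le j\le k$, and an independent uniformly random subset $J\subset\{1,\dots,k\}$. With products in increasing order, set
$$W=U_0\prod_{j\in J}U_j,\qquad W'=X_0\prod_{j\in J}U_j,\qquad\chi=(-1)^{|J|+1}.$$
Then $[\![W-W']\!]\le\sqrt{2\eta}$.

*A fixed subspace that captures $W$.* Let $\Theta(Y)=E[UYX]$. By Bessel's inequality, its Hilbert–Schmidt norm satisfies
$$\|\Theta\|_{\rm HS}^2=\frac\nu d\sum_i\|E[g_iU]\|_F^2\le\frac{\nu^2}d.$$
Let $\Pi$ project onto its left singular vectors with singular value at least $1/2$. Then $\operatorname{rank}\Pi\le4\nu^2/d$. By (17) and the bound on $X-U$, we have $[\![\Theta W-\chi W]\!]\le C\sqrt{k\eta}$. Since $\|W\|_2=1$,

$$[\![\Pi W]\!]\ge\tfrac12-C\sqrt{k\eta}.\tag{18}$$

*No small subspace can capture $W$.* Let $\zeta_j=-1$ for $j\in J$, and $\zeta_j=1$ otherwise. Define
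$$H(Y)=\frac1k\sum_{j=1}^k\zeta_jU_jYU_j.$$
Apply (17) once if $j\notin J$, and to the factors on each side of $U_j$ if $j\in J$. This gives $[\![HW-\chi W]\!]\le C\sqrt{k\eta}$. If $\Pi_J$ is the spectral projection of $H$ for eigenvalues of modulus at least $1/2$, it follows that
$$[\![W-\Pi_JW]\!]\le C\sqrt{k\eta}.$$

Now average over $J$ with the $U_j$ fixed. Each map $Y\mapsto U_jYU_j$ has norm 1, so expanding in powers gives $\|E_J\cosh(kH/2)\|\le\cosh(1/2)^k\le e^{k/8}$. Since $\Pi_J\preceq2e^{-k/4}\cosh(kH/2)$, we obtain $E_J\Pi_J\preceq2e^{-k/8}I$.

Conditionally on $J,U_1,\dots,U_k$, the matrix $W'$ is centered with covariance at most $I/d$. Therefore
$$[\![\Pi\,\Pi_JW']\!]^2\le\frac1dE\operatorname{Tr}(\Pi\,\Pi_J)\le\frac{32n^2}{d^2}e^{-k/8}.$$

Combining these estimates with (18),
$$\tfrac12-C\sqrt{k\eta}\le\sqrt{32}\,(n/d)\,e^{-k/16}.$$
Choose $k=\lfloor16c/\eta\rfloor$, with $c$ small enough that the left side is at least $1/4$. The claim follows. ∎

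### 3.1. Recovery results

Let $d_{\rm rec}(\beta)$ be the largest nullity of an operator that recovers rank $\lfloor\beta m\rfloor$. The least number of measurements for this task is then $mn-d_{\rm rec}(\beta)$. Let $d_{\rm sph}(\alpha)$ be the largest dimension of a subspace with the $\alpha m$-spherical section property.

**Theorem 3.6** *Fix $0<\gamma\le1$, and let $m=\lceil\gamma n\rceil$.*

*(a) If $K\ge12$ and $1\le d\le4^{-K}m$, some operator with $mn-d$ measurements recovers every rank*
$$r<\frac m2\Big(1-\sqrt{11/K}\Big),$$
*with the error bound of Theorem 2.2 for $\Delta=(1-11/K)m$.*

*(b) For fixed $\beta$ and $\alpha$, as $n\to\infty$,*
$$d_{\rm rec}(\beta)=\begin{cases}\Theta(n^2),&0<\beta<\beta_\gamma,\\ \Theta(n),&\beta_\gamma<\beta<\frac12,\end{cases}\qquad d_{\rm sph}(\alpha)=\begin{cases}\Theta(n^2),&0<\alpha<\alpha_\gamma,\\ \Theta(n),&\alpha_\gamma<\alpha<1.\end{cases}$$

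*(c) Let $\Delta^*(n,d)$ be the best spherical section constant among $d$-dimensional subspaces of $\mathbf R^{n\times n}$. There are absolute constants $c,C>0$ such that, for $n\ge C$ and $C\log n\le d\le n/C$,*
$$\frac{c}{\log(n/d)}\le1-\frac{\Delta^*(n,d)}n\le\frac{C}{\log(n/d)}.$$

**Proof** (a) Take an operator whose nullspace is given by Lemma 3.1, and apply Theorems 2.1 and 2.2.

(b) For the quadratic range we repeat the Gaussian argument of [1, 5]. By the Marchenko–Pastur theorem, a standard Gaussian matrix has expected nuclear norm $(\sqrt{\alpha_\gamma}+o(1))m\sqrt n$. The expected sum of its $\lfloor\beta m\rfloor$ leading singular values is $S_\gamma(\beta)+o(1)$ times as large.

Apply (6) to these two norms with $b=\sqrt m$, and to the Frobenius norm with $b=1$. On the span of $\lfloor\kappa n^2\rfloor$ Gaussian matrices, the relative deviations are $O(\sqrt\kappa)$. A small fixed $\kappa>0$ gives both quadratic bounds.

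The linear lower bounds follow from (a) and Lemma 3.1, with $K$ large and fixed.

For the linear upper bounds, take $Z$ from Lemma 3.4. If $\beta>\beta_\gamma$ and $\delta<S_\gamma(\beta)-1/2$, then $Z$ violates (3) for large $n$. Hence $d_{\rm rec}(\beta)=O(n)$.

Finally, $m\|Z\|_F^2/\|Z\|_*^2=\int_0^1(S_Z')^2$ and $\int_0^1(S_\gamma')^2=1/\alpha_\gamma$. Since $S_\gamma'$ is nonnegative and decreasing, integration by parts gives
$$\int_0^1S_Z'S_\gamma'\ge1/\alpha_\gamma-\delta S_\gamma'(0).$$
By Cauchy–Schwarz, $\|Z\|_*^2\le(\alpha_\gamma+O(\delta))\,m\|Z\|_F^2$. Hence $d_{\rm sph}(\alpha)=O(n)$ for $\alpha>\alpha_\gamma$.

(c) The upper bound is Lemma 3.1 with $K=\lfloor\log_4(n/d)\rfloor$. For the lower bound, put $\varepsilon=1-\Delta^*/n$. Then $\varepsilon+1/d\ge c/\log(25n/d)$: this is Lemma 3.5 when $\varepsilon+1/d\le c$, and is immediate otherwise. If $d\ge C\log n$ with $C$ large, $1/d$ is at most half of the right side. ∎

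For very wide matrices, the same building blocks are optimal in a strongly compressive regime. When $2r\le m$, any method that identifies all matrices of rank at most $r$ needs $p\ge2rn$. Otherwise some nonzero null matrix is supported on $2r$ rows, and it is a difference of two such matrices. For $r=1$ and $1\ll m\ll n$, the Gaussian width method of [5, 6] requires about $4n$ measurements.

**Theorem 3.7** *If $m\ge2$ and $2^{m-1}$ divides $n$, some operator with $2n+m(m+1)/2$ measurements recovers rank one. Hence, whenever $2^m=o(n)$, the heuristic attains the optimal count $(2+o(1))n$.*

**Proof** Let $\Gamma(u)$ be the $n\times n$ block diagonal matrix made of copies of $\Gamma_m(u)$. Define the first $n$ measurements by $\mathcal A_1(uv^T)=\Gamma(u)v$, extended linearly.

Let $Z=\sum\sigma_ju_jv_j^T$ be the singular value decomposition of a nonzero null matrix of $\mathcal A_1$. The unit vectors $y_j=\Gamma(u_j)v_j$ satisfy $\sum\sigma_jy_j=0$, so $\sigma_1\le\sum_{j>1}\sigma_j$.

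Equality forces $y_j=-y_1$ for all $j>1$ with $\sigma_j>0$. In that case $v_j=\pm\Gamma(u_j)^Ty_1$, so $Z=MY$, where $M$ is symmetric and row $i$ of $Y$ is $y_1^T\Gamma(e_i)$.

The nonzero matrices of this form lie in a semialgebraic set of dimension less than $n+m(m+1)/2$. That many generic additional measurements leave none of them in the nullspace, so (3) holds. For general $n$, pad with zero columns up to a multiple of $2^{m-1}$. ∎

## 4. CONCLUSIONS AND OPEN PROBLEMS

Condition (4) is the best guarantee that the spherical section parameter can give, and it covers every rank fraction below one half. Structured random nullspaces realize this whole range, which Gaussian operators cannot do. Beyond the Gaussian limit they save only $\Theta(n)$ measurements, and Theorem 3.6 shows that no linear operator saves more.

Several questions remain. We have not treated the critical values $\beta=\beta_\gamma$ and $\alpha=\alpha_\gamma$. Theorem 3.6(c) is proved only for square matrices. It concerns $\Delta$, and we do not know whether the corresponding rank $n/2-O(n/\sqrt{\log(n/d)})$ is optimal for nullity $d$. It would also be interesting to reach the count of Theorem 3.7 when $m$ is a power of $n$.
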